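\documentclass[aps,prl,twocolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand\dist[1]{\langle #1\rangle}
\newcommand\ind{\mathbf 1}

\begin{document}

\title{How fast a qubit frequency can be learned, or on the optimal error exponent of adaptive sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The frequency of a qubit is to be estimated from $N$ measurements in a fixed basis, at adaptively chosen times. A Gaussian approximation due to Ferrie, Granade and Cory predicts a mean squared error proportional to $(1-e^{-1})^N$, while counting outcomes gives a lower bound of order $4^{-N}$. We prove that the correct answer is $2^{-N+o(N)}$ whenever the width of the prior is asymptotically small compared with its mean, which is the regime of that approximation. The lower bound holds for a uniform prior on any interval, even if the measurement phase can be controlled. For the uniform prior on $(0,1)$ we achieve $2^{-2N/3+o(N)}$, again exponentially below the Gaussian prediction. We also show that limited visibility changes the base of the exponential.
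\end{abstract}

\maketitle

\emph{Introduction.} When readout is slow, the cost of characterizing a qubit is the number $N$ of measurements. Sergeevich \emph{et al.}\ \cite{Sergeevich} found numerically that adapting only the evolution times gives a mean squared error near $e^{-0.3N}\approx0.74^N$. Ferrie, Granade and Cory \cite{FGC} treated every posterior as Gaussian and derived the scaling $(1-e^{-1})^N\approx0.632^N$, together with a general lower bound of order $4^{-N}$. Later algorithms and experiments use the same approximation \cite{GW,Berritta}. It does not bound the true risk, which can be dominated by rare failures of the approximation \cite{GW}. Here we work with the exact posterior. We raise the base in the lower bound from $1/4$ to $1/2$, and we prove that $1/2$ is attained in a fixed basis for narrow priors. For the prior on $(0,1)$ used in \cite{Sergeevich,FGC}, we attain $2^{-2/3}$.

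The phase estimation literature allows a controllable measurement phase. The semiclassical Fourier transform \cite{GN} then gives $N$ binary digits from $N$ measurements, but Berry \emph{et al.}\ \cite{Berry} show that its tails leave a variance of order $2^{-N}$. Our lower bound shows that this exponent cannot be improved. Measurement counts for a prescribed failure probability are studied in \cite{SHF,vdB}. Our strategies borrow several ideas: tuning a phase by a small change of time \cite{FGC}, consistency checks \cite{GW}, averaging square roots of likelihoods over random times \cite{SHF}, list decoding \cite{Elias,Gallager}, and confirming a tentative decision before accepting it \cite{YI}.

We first fix the model and state the lower bound. We then give the two achievability results and discuss noise. The proofs are in the appendices.

\emph{Problem statement.} A qubit is prepared in $|+\rangle$, evolves under $H=\frac\omega2\sigma_z$ for a time $t\ge0$, and is measured in the $\sigma_x$ basis. The outcome $d\in\{0,1\}$ has likelihood
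\begin{equation}\label{eq:model}
\Pr(d|\omega,t)=\tfrac12\left(1+(-1)^d\cos\omega t\right).
\end{equation}
A \emph{strategy} makes at most $N$ measurements on every run. It chooses each time from the earlier outcomes and maps the record $D$ to an estimate $\hat\omega(D)$. For a prior density $p$, its \emph{Bayes risk} is
\[
r=\sum_D\int(\omega-\hat\omega(D))^2\Pr(D|\omega)\,p(\omega)\,d\omega .
\]
We write $r_N(J)$ for the infimum of $r$ over strategies when $p$ is uniform on an interval $J$. Randomized strategies are mixtures of deterministic ones and do not lower it.

\emph{Mean squared error lower bound.} A measurement can supply one bit about $\omega$, but it cannot be relied on to divide the risk by four.

\begin{theorem}\label{thm:lower}
For every interval $J$ of width $w$ and every $N\ge1$,
\[
r_N(J)\ge\frac{w^2}{400N^3}\,2^{-N}.
\]
The bound also holds if each measurement may replace $\omega t$ in \eqref{eq:model} by $\omega t+\phi$, with $\phi$ chosen adaptively.
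\end{theorem}

The reason is that the geometric mean of $\cos^2$ over a period is $1/4$. By Jensen's inequality, each of the $2^N$ records should therefore contribute about $4^{-N}$ to the risk. Arbitrary times need not fit whole periods into $J$, and Appendix A deals with this by averaging against a Cauchy distribution.

\emph{Achieving the bound.} The factor $1-e^{-1}$ is obtained in \cite{FGC} in the limit where the uncertainty in $\omega$ is small compared with $\omega$. In this limit the exponent of Theorem~\ref{thm:lower} is exact.

\begin{theorem}\label{thm:narrow}
For every $\epsilon>0$ there are $\delta>0$ and $C_\epsilon<\infty$ with the following property. Let the prior be any density on $J=[a_0,a_0+w]$, where $0<w\le\delta a_0$. For every $N$, some strategy in the model \eqref{eq:model} has $\hat\omega\in J$ and
\[
r\le C_\epsilon\,w^2\,2^{-(1-\epsilon)N}.
\]
\end{theorem}

Thus, if the relative widths of intervals $J_N$ tend to zero, however slowly, then
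\begin{equation}\label{eq:sharp}
r_N(J_N)=|J_N|^2\,2^{-N+o(N)}.
\end{equation}

The strategy alternates two kinds of blocks, which are analyzed in Appendix B. A \emph{Fourier block} imitates a short run of phase estimation and supplies new digits. A \emph{check} is a sequence of doubling times at which the current estimate predicts the outcome $0$. The outcome $0$ typically has probability $1/2$ at a wrong frequency, so one might expect each passed measurement to be worth a factor of two. It is worth a factor of four if the posterior is measured by the squared sum of the square roots of its masses in small cells. Appendix C uses this quantity to control the risk.

\emph{The full frequency range.} A change of time acts as a known phase only once $\omega$ is roughly known. For the prior on $(0,1)$, the rough estimate must itself be wrong with only exponentially small probability.

\begin{theorem}\label{thm:full}
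In the model \eqref{eq:model},
\[
r_N\big((0,1)\big)\le2^{-2N/3+o(N)}.
\]
\end{theorem}

One third of the measurements go to checks of a candidate value, each worth a factor of four. The other two thirds go to Theorem~\ref{thm:narrow}, each worth a factor of two. Appendix D shows that failed searches, frequencies near zero and integer multiples of the candidate cost nothing further in the exponent. The base $2^{-2/3}=0.62996\ldots$ is only slightly below $1-e^{-1}=0.63212\ldots$, but it bounds the true risk, outliers included.

\emph{Generalization to limited visibility.} With visibility $\eta$ and dephasing time $T_2$, the cosine in \eqref{eq:model} is multiplied by $\eta e^{-t/T_2}$. Appendix A proves, for every $T_2$ and with phase control allowed, that
\begin{equation}\label{eq:noisy}
r_N(J)\ge\frac{w^2\Lambda^N}{400N^3},\qquad \Lambda=\frac{1+\sqrt{1-\eta^2}}2 .
\end{equation}
Comparison with \eqref{eq:sharp} shows that any $\eta<1$ changes the base of the exponential. The Cram\'er--Rao bound of \cite{FGC} detects only a constant factor. For $T_2=\infty$, the Gaussian update multiplies the variance by $1-\eta^2/e$ at each step \cite{Berritta}. This is less than $\Lambda$ whenever $0<\eta^2<e-e^2/4$, and so for all $0<\eta\le0.933$. For these visibilities, no strategy has a risk that decays at the Gaussian rate.

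\emph{Summary and conclusions.} For narrow priors the optimal risk is asymptotically halved by each measurement, and control of the measurement basis does not improve this rate. For the prior on $(0,1)$, we have placed the optimal fixed-basis rate between $1/2$ and $2^{-2/3}$, and its exact value remains open. Our upper bounds assume $T_2=\infty$ and concern the exponent only. Their constants are large, and we do not claim that the times can be computed efficiently.

\onecolumngrid
\appendix

\section{Appendix A: Derivation of the Lower Bound}

We prove \eqref{eq:noisy}, of which Theorem~\ref{thm:lower} is the case $\eta=1$. Since phases are allowed, we may shift and rescale so that $J=(0,1)$. We may also assume that exactly $N$ measurements are made. Each has likelihood $p_d(\omega)=\frac12(1+(-1)^dv\cos(\omega t+\phi))$ with $0\le v\le\eta$. The risk of a fixed strategy is continuous in the visibilities, so we may assume $v<1$. Writing $v=2q/(1+q^2)$ with $0\le q<1$ gives
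\[
p_d(\omega)=\frac{|1+(-1)^dqe^{i(\omega t+\phi)}|^2}{2(1+q^2)},\qquad
\frac1{1+q^2}=\frac{1+\sqrt{1-v^2}}2\ge\Lambda .
\]

Let $\mu$ be the Cauchy distribution on $\mathbb R$ with center $1/2$ and scale $1/(2N)$. For integers $k\ge0$ we have $\int e^{ik(\omega t+\phi)}d\mu=z^k$, where $z=e^{i(t/2+\phi)-t/(2N)}$. Expanding the logarithm in a power series,
\[
g_d:=\exp\int\ln p_d\,d\mu=\frac{|1+(-1)^dqz|^2}{2(1+q^2)},\qquad\text{so}\qquad g_0+g_1\ge\Lambda .
\]
Put $\alpha=\mu(J)=\frac2\pi\arctan N$. Then $\alpha\ge1/2$ and $1/\alpha-1\le4/(\pi N)$. Let $\nu$ be $\mu$ conditioned on $J$. Since $\ln p_d\le0$ everywhere, $\exp\int\ln p_d\,d\nu\ge g_d^{1/\alpha}$. By convexity and $\Lambda\ge1/2$,
\[
\sum_d\exp\int\ln p_d\,d\nu\ge2(\Lambda/2)^{1/\alpha}\ge\Lambda\,4^{-4/(\pi N)}.
\]
This holds at every node of the decision tree. Induction on the depth gives
\begin{equation}\label{eq:leaves}
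\sum_D\exp\int\ln\Pr(D|\omega)\,d\nu\ge4^{-4/\pi}\Lambda^N .
\end{equation}

The density $\nu(\omega)$ is at most $1/l$, where $l=\pi/(4N)$. Among such densities, the mean of $\ln(\omega-a)^2$ is minimized by the uniform one on $[a-l/2,a+l/2]$, for which it equals $\ln(l^2/4e^2)$. Hence, for every record $D$ and every estimate $a$, Jensen's inequality gives
\[
\int_J(\omega-a)^2\Pr(D|\omega)\,d\omega
\ge\exp\int\ln\frac{(\omega-a)^2\Pr(D|\omega)}{\nu(\omega)}\,d\nu
\ge\frac{l^3}{4e^2}\exp\int\ln\Pr(D|\omega)\,d\nu .
\]
Summing with \eqref{eq:leaves} proves the claim, because $4^{-4/\pi}(\pi/4)^3/(4e^2)>1/400$. \qed

\section{Appendix B: Checks, Fourier Blocks and Lists}

From now on the model is \eqref{eq:model}, and $C$ denotes absolute constants. The \emph{amplitude} of an event is the square root of its probability given $\omega$. To a node $D$ of the decision tree we attach $u(\omega)=\sqrt{p(\omega)\Pr(D|\omega)}$. The risk is then the sum over leaves of $\|(\omega-\hat\omega)u\|^2$, where $\|\cdot\|$ is the $L^2$ norm.

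The scales $s$ and $\sigma$ are always integer powers of two. For a square-integrable $f$ of bounded support, let $f_i$ be its $L^2$ norm on the cell $[i\sigma,(i+1)\sigma)$, and put $[f]_\sigma=\sum_if_i$. This is a norm, and it is monotone in $|f|$. The Cauchy--Schwarz and Minkowski inequalities give, respectively,
\begin{gather}
\|f\|\le[f]_\sigma\le[f]_{\sigma'}\le\sqrt{\sigma/\sigma'}\,[f]_\sigma\qquad(\sigma'\le\sigma),\label{eq:refine}\\
\sum_D[A_Df]_\sigma^2\le[f]_\sigma^2\,\sup_\omega\sum_DA_D(\omega)^2\qquad\text{for any real functions }A_D.\label{eq:mink}
\end{gather}
Let $\dist z$ be the distance from $z$ to the nearest integer, and let $G_n(z)=1/(1+2^n\dist z)$. Then
\begin{equation}\label{eq:fejer}
\prod_{j=0}^{n-1}|\cos\pi2^jz|=\frac{|\sin\pi2^nz|}{2^n|\sin\pi z|}\le2G_n(z),
\qquad G_n(z')\le2G_n(z)\ \text{ if }|z-z'|\le2^{-n}.
\end{equation}

A \emph{check} of length $b$ measures at the times $2\pi2^jx$, $0\le j<b$. It \emph{passes} if all outcomes are $0$ and \emph{fails} otherwise. We keep only this one bit, and denote the two amplitudes by $A$ and $\bar A$.

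\begin{lemma}[Checks]\label{lem:check}
Let $b\ge2$, $s\ge\sigma$ and $K\in\{1,2,\ldots,\infty\}$. Let $a=0$ or $a\ge C_bs$, where $C_b=2^{b+1}4^{2^b}$. Suppose that $f$ is supported in $[0,\infty)$ and vanishes wherever $|\omega-ka|<2^{b+2}s$ for some integer $0\le k\le K$. Then some check of length $b$ satisfies
\[
[Af]_\sigma\le Cb^22^{-b}[f]_\sigma,\qquad \bar A(\omega)\le2|\omega-a|/s+2^{b+1}/K\quad\text{for all }\omega .
\]
\end{lemma}

We call this a check with center $a$ and scale $s$.

\begin{proof}
We choose a random $x\in[0,2^{-b}/s]$ with $\dist{ax}\le1/K$ such that
\begin{equation}\label{eq:smallball}
\Pr(\dist{\omega x}\le y)\le Cby\qquad\text{whenever }f(\omega)\ne0\text{ and }y\ge2^{-b}.
\end{equation}
This suffices. Indeed, $\bar A^2\le\sum_j\sin^2(\pi2^j\omega x)$ gives $\bar A\le2^{b+1}\dist{\omega x}$, and hence the second claim. By \eqref{eq:fejer}, the supremum of $A$ over the cell containing $\omega$ is at most $4G_b(\omega x)$. Summing \eqref{eq:smallball} over dyadic $y$ bounds the mean of this by $Cb^22^{-b}$. So the first claim holds on average, and therefore for some $x$.

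If $a=0$, take $x$ uniform. Then $\omega x$ is uniform on an interval of length at least one, and \eqref{eq:smallball} follows.

If $a>0$, put $M_0=\lfloor2^{-b-1}a/s\rfloor$ and $x=(M+\xi)/a$. Here $\xi$ is uniform on $[0,1/K]$, and $M$ is independent and uniform among the integers in $[1,M_0]$ with no prime factor $\le2^b$. The product of these primes is at most $4^{2^b}\le M_0$. By Mertens' estimate $\prod_{p\le2^b}(1-1/p)\ge1/(Cb)$, there are at least $M_0/(Cb)$ admissible values of $M$.

Write $\lambda=\omega/a$ and $v=\lambda/K$. If $v\ge1$, averaging over $\xi$ gives \eqref{eq:smallball}. If $v<1$, the hypothesis on $f$ gives $\dist\lambda\ge2^{b+2}s/a\ge1/M_0$. We claim that, for $y\ge2^{-b}$, at most $10M_0y$ admissible $M$ have $\dist{\lambda M}\le y$. Consider the integer points $(M,n)$ in the parallelogram $|M|\le M_0$, $|\lambda M-n|\le y$, whose area is $4M_0y$. If they are not collinear, Pick's theorem for their convex hull bounds their number by $8M_0y+2\le10M_0y$. Otherwise those with $M\ge1$ are multiples of one primitive vector $(q,n_0)$ with $q\ge1$. If $q>2^b$, there are at most $M_0/q\le M_0y$ of them. If $2\le q\le2^b$, none is admissible. If $q=1$, there are at most $y/\dist\lambda\le M_0y$. This proves the claim.

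The event $\dist{\omega x}\le y$ requires $\dist{\lambda M}\le y+v$, and given $M$ it has probability at most $\min(1,2y/v)$. Its probability is thus at most $Cb(y+v)\min(1,2y/v)\le3Cby$.
\end{proof}

\begin{lemma}[Fourier blocks]\label{lem:fourier}
Let $f$ be supported in $J=[a_0,a_0+w]$, where $w\le\delta a_0$ and $\pi n2^n\delta\le1$. For every $\sigma$, each of the following is achieved by some block of $n$ adaptive measurements, whose records $D$ have amplitudes $A_D$:
\begin{align*}
\text{(i)}\quad&\sum_D[A_Df]_\sigma^2\le Cn^3[f]_{2^n\sigma}^2;\\
\text{(ii)}\quad&\sum_D\Big[\min\Big(1,\frac{|\omega-z_D|}{2^n\sigma}\Big)A_Df\Big]_\sigma^2\le Cn^22^{-n}[f]_\sigma^2\quad\text{for some points }z_D\in J.
\end{align*}
\end{lemma}

\begin{proof}
Take $x$ uniform on $[0,2^{-n}/\sigma]$. The semiclassical Fourier transform \cite{GN} measures at the times $2\pi2^jx$, for $j=n-1,\ldots,0$, with phases $\phi_j\in[0,2\pi)$ determined by earlier outcomes. Its records are labeled by $D\in\{0,\ldots,2^n-1\}$ and have amplitudes $\prod_j|\cos\pi2^j(\omega x-D2^{-n})|$.

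In place of the phase $\phi_j$, we add $\phi_j/a_0$ to the time. For $\omega\in J$ this changes each factor by at most $\pi\delta$, and the product by at most $2^{-n}\le\min G_n$. By \eqref{eq:fejer}, $A_D\le g_{iD}:=6G_n(i\sigma x-D2^{-n})$ on the part of cell $i$ in $J$.

Let $B_{ii'}=\sum_Dg_{iD}g_{i'D}$. In each term, one of the two arguments is at distance at least $\frac12\dist{(i-i')\sigma x}$ from the integers. Also $\sum_Dg_{iD}\le Cn$. Hence $B_{ii'}\le CnG_n((i-i')\sigma x)$. Since $\int_0^1G_n\le Cn2^{-n}$,
\begin{equation}\label{eq:overlap}
\mathbb E\,B_{ii'}\le Cn^2\max\Big(2^{-n},\frac1{1+|i-i'|}\Big).
\end{equation}
The left side of (i) is at most $\sum_{i,i'}f_if_{i'}B_{ii'}$. By \eqref{eq:overlap} and $2f_if_{i'}\le f_i^2+f_{i'}^2$, its mean is at most $Cn^2(2^{-n}[f]_\sigma^2+n\|f\|^2)$. Now (i) follows from \eqref{eq:refine}.

For (ii), put $e_{ii'}=\min(1,(1+|i-i'|)2^{-n})$. Fix $D$, and let $F_i\le g_{iD}f_i$ be the cell norms of $A_Df$, which we may assume are not all zero. Averaging over $i'$ with weights $F_{i'}$ gives a cell $i_*$ meeting $J$ such that
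\[
\Big(\sum_iF_ie_{ii_*}\Big)^2\le\Big(\sum_iF_i\Big)\Big(\sum_iF_ie_{ii_*}\Big)\le\sum_{i,i'}F_iF_{i'}e_{ii'} .
\]
Choose $z_D\in J$ in that cell. The left side of (ii) is then at most $\sum_{i,i'}f_if_{i'}e_{ii'}B_{ii'}$, and \eqref{eq:overlap} gives $e_{ii'}\mathbb E\,B_{ii'}\le Cn^22^{-n}$.
\end{proof}

The last tool is a list-decoding bound in the manner of \cite{Elias,Gallager}. It is needed only for Theorem~\ref{thm:full}.

\begin{lemma}[Lists]\label{lem:list}
For every $\epsilon>0$ there is an integer $L$ with the following property. Let $m\ge1$, and let $\rho,\zeta>0$ be such that $\rho/\zeta\ge L$ is an integer. Then $m$ measurements suffice to produce a list of $L$ points of $[0,\rho]$ such that, for every $\omega\in[0,\rho]$,
\[
\Pr(\text{no listed point is within $\zeta$ of }\omega\,|\,\omega)\le(\rho/\zeta+1)^L\,2^{-(1-\epsilon)m}.
\]
\end{lemma}

\begin{proof}
For a small $\theta>0$, draw the times independently and uniformly from $[0,\theta/\zeta]$. Put $h_d(y)=\ln(\theta+\frac12(1+(-1)^d\cos y))$. Give each point $x$ of the grid $\{0,\zeta,\ldots,\rho\}$ the score $\exp\sum_jh_{d_j}(xt_j)$, and list the $L$ best.

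The likelihood of the record at $\omega$ is at most the score of the nearest grid point. If that point is not listed, its score is at most the geometric mean of the listed scores. For every $\omega$, the probability in question is therefore at most
\[
\sum_{|X|=L}\ \prod_{j=1}^m\ \sum_d\exp\Big(\frac1L\sum_{x\in X}h_d(xt_j)\Big),
\]
where $X$ ranges over subsets of the grid. It suffices to show that each sum over $d$ has mean at most $2^{-(1-\epsilon)}$.

As $\theta\to0$, the average $\bar h$ of $h_d$ over a period tends to $-\ln4$. Fix $\theta$ with $2e^{\bar h}<2^{-(1-\epsilon)}$. For every integer $k\ne0$,
\[
\mathbb E\,\Big|\frac1L\sum_{x\in X}e^{ikxt}\Big|^2\le\frac1L\Big(1+\sum_{j=1}^L\frac4{\theta j}\Big).
\]
The Fourier series of the smooth function $h_d$ converges absolutely. Thus $\frac1L\sum_xh_d(xt)\to\bar h$ in mean square as $L\to\infty$, uniformly in $X$ and $\zeta$. Since $h_d$ is bounded, a large enough $L$ works.
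\end{proof}

\section{Appendix C: Asymptotic Risk for a Narrow Prior}

We prove Theorem~\ref{thm:narrow}. Take a large integer $b$, put $\ell=b^2$ and $h=b^3$, and choose $\delta$ with $\pi h2^h\delta\le1$ and $2C_b\delta\le1$. The strategy maintains an estimate $a\in J$, a resolution $\sigma$, the scale $s=2^\ell\sigma$, and a length $\tau$. Initially $a=a_0$, $s\in[w,2w)$ and $\tau=2^h4^{b+1}s$. The scale never increases, and $\tau\ge4^{b+1}s$ will hold throughout. Define
\[
W=|\omega-a|+\tau,\qquad\chi_a=\min(1,|\omega-a|/s),\qquad
\Psi=[Wu]_\sigma^2,\qquad\Omega=[W(1+2^{\ell/2}\chi_a)u]_\sigma^2 .
\]
Then $\|(\omega-a)u\|^2\le\Psi\le\Omega$, and initially $\Omega\le2^{Ch}w^2$. Primes will denote values after an operation, and sums run over its outcomes.

\emph{Focusing.} We first show that $\ell+1$ measurements and an update of $a$ can achieve
\begin{equation}\label{eq:focus}
\sum\Omega'\le C\ell^2\Psi .
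\end{equation}
Apply Lemma~\ref{lem:fourier}(ii) with $n=\ell$ and $f=Wu$, and let $z=z_D$. If $|z-a|\le\tau$, set $a'=z$, so that $W'\le2W$.

Otherwise measure once more, at the multiple $t$ of $2\pi/a$ nearest to $\pi/|z-a|$. Since $|z-a|\le\delta a$, we have $t\le2\pi/|z-a|$ and $|\cos(zt/2)|\le2\delta$. The outcome $0$ has amplitude at most $\pi\chi_z+2\delta$, because $|z-a|\ge s$. After this outcome, keep $a$. The outcome $1$ has amplitude at most $\pi|\omega-a|/|z-a|$. After this outcome, set $a'=z$. The product of the amplitude with $W'\le W+|z-a|$ is then at most $(1+\pi)W$.

Since $2^{\ell/2}\delta\le1$, in all three cases
\[
W'(1+2^{\ell/2}\chi_{a'})u'\le C(1+2^{\ell/2}\chi_z)A_DWu .
\]
Now \eqref{eq:focus} follows from \eqref{eq:mink} and Lemma~\ref{lem:fourier}(ii).

\emph{Checking.} The basic step is a check with center $a$, scale $s$ and $K=\infty$, chosen by Lemma~\ref{lem:check} for
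\[
f=W(1+2^{\ell/2}\chi_a)u\,\ind\{|\omega-a|\ge2^{b+2}s\}.
\]
The lemma applies because $a\ge C_bs$ and every other multiple of $a$ is at distance at least $a/2\ge2^{b+2}s$ from $J$.

If the check passes, replace $\tau$ by $2^{-b}\tau$. Where $|\omega-a|<2^{b+2}s\le2^{-b}\tau$, we have $W'\le2^{1-b}W$. Elsewhere we use $W'\le W$ and the lemma. If the check fails, then $\bar A\le2\chi_a$ gives $\Psi'\le4\cdot2^{-\ell}\Omega$, and we focus. The two cases give
\begin{equation}\label{eq:checkstep}
\Omega'_{\rm pass}\le Cb^44^{-b}\,\Omega,\qquad\sum_{\rm fail}\Omega'\le C\ell^22^{-\ell}\,\Omega .
\end{equation}

\emph{Refining.} After every $h/b$ passes, the ratio $\tau/s$ has fallen to $4^{b+1}$. We then divide $\sigma$ and $s$ by $2^h$, which restores the initial ratio. At the new resolution we apply Lemma~\ref{lem:fourier}(i) with $n=h$ and $f=Wu$, and then focus. This step satisfies
\begin{equation}\label{eq:refinestep}
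\sum\Omega'\le Ch^3\ell^2\,\Omega .
\end{equation}

\emph{The risk.} Stop and output $a$ when fewer than $2h$ measurements remain. Assign a gain $g=2b$ to a pass, $g=\ell$ to a failure, and $g=0$ to a refinement. By \eqref{eq:checkstep} and \eqref{eq:refinestep}, every step satisfies $\sum2^g\Omega'\le b^C\Omega$. A branch has at most $N/b$ steps, so
\[
\sum_{\rm leaves}2^{\text{total gain}}\,\Omega\le b^{CN/b}\,2^{Ch}w^2 .
\]
A branch with $P$ passes and $Q$ failures uses at most
\[
Pb+Q(b+\ell+1)+\frac{Pb}h(h+\ell+1)\le(1+2/b)(2bP+\ell Q)
\]
measurements. Every leaf therefore has total gain at least $(N-2h)/(1+2/b)$. Hence
\[
r\le2^{Ch}w^2\,b^{CN/b}\,2^{-N/(1+2/b)},
\]
and taking $b$ large in terms of $\epsilon$ completes the proof. \qed

\section{Appendix D: Asymptotic Risk for the Uniform Prior on $(0,1)$}

We prove Theorem~\ref{thm:full}. Fix $0<\epsilon<1/10$, take $L$ from Lemma~\ref{lem:list}, and put $\gamma=2/3-2\epsilon$ and $k_1=2^{2+\lceil L/\epsilon^2\rceil}$. For large $N$, let
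\[
m=\lceil\epsilon N\rceil,\quad b=\lceil\log_2\log_2N\rceil,\quad\Delta=2^{\lceil N^{2/3}\rceil},\quad
K=\lceil N^{1/4}\rceil,\quad R=\lceil N^{1/2}\rceil,\quad R'=\lceil N/b^3\rceil .
\]
Terms $o(N)$ may depend on $\epsilon$, but are uniform over the tree. All checks have length $b$, so a factor $b^C$ per check amounts to $2^{o(N)}$ along a branch. Checks with center $0$ use Lemma~\ref{lem:check} with $\infty$ in place of $K$. Note that $C_b$ is bounded by a polynomial in $N$.

\emph{Bookkeeping.} We now allow $u$ to be the true function multiplied by a factor that is, at each $\omega$, either zero or at least one. Setting $u=0$ on a set is called \emph{discarding} it. After estimates are clipped to $[0,1]$, the risk is at most $\sum_{\rm leaves}\|(\omega-\hat\omega)u\|^2$ plus the probability that the true $\omega$ is discarded. With one exception, treated in step 3 below, we discard only points at which the current node has likelihood at most $8^{-N}$. There are at most $2^{N+1}$ nodes, so these discards have total probability $O(4^{-N})$. We will use that $(2/\Delta)^{2R}\le8^{-N}$.

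The strategy maintains a scale $s$. In this appendix $\Psi=[\omega u]_s^2$. The \emph{weight} of a set of nodes is $\sum2^{\gamma|D|}\Psi$, where $|D|$ is the number of measurements made before reaching $D$.

\emph{Finding the scale.} Start with $s=1$ and put $\Phi=[(\omega+4^{b+1}s)u]_s^2\ge\Psi$. Repeat checks with center $0$ and scale $s$, chosen for $\sigma=s$ and $f=(\omega+4^{b+1}s)u\,\ind\{\omega\ge2^{b+2}s\}$. Divide $s$ by $2^b$ after each pass. Stop at the $R$th failure, or earlier if fewer than $3m$ measurements remain.

For $\omega<2^{b+2}s$, a pass multiplies $\omega+4^{b+1}s$ by at most $2^{1-b}$. By Lemma~\ref{lem:check} and \eqref{eq:refine}, a pass therefore multiplies $\Phi$ by at most $Cb^44^{-b}2^b$. A failure does not increase $\Phi$, and the failures use at most $Rb=o(N)$ measurements. Since $\gamma<1$, the end nodes have weight
\begin{equation}\label{eq:S0}
S_0\le2^{o(N)}.
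\end{equation}
All failures occur at scales at least as large as the final $s$. After $R$ of them we may discard $[0,s/\Delta]$.

\emph{Rounds.} The rest of the strategy is a sequence of rounds, during which $u=0$ on $[0,s/\Delta^2]$. If fewer than $3m$ measurements remain when a round is due, we output $0$. Otherwise we take the following four steps.

\emph{1. Bounding the range.} Repeat checks with center $0$ and scale $s$, chosen for $\sigma=s$ and $f=\omega u\,\ind\{\omega\ge2^{b+2}s\}$, until $\lceil m/2b\rceil$ have passed. After each pass, multiply $u$ by $2^b$ on $\{\omega\ge2^{b+2}s\}$. Including this factor, a pass multiplies $\Psi$ by at most $Cb^4$. Whenever $R$ failures have occurred at the current scale, discard $[0,s/\Delta]$ and multiply $s$ by $\Delta$. This does not increase $\Psi$.

If $s\ge1$, then $f=0$ and we take all times zero, so that the check passes. Since $s\ge2^{-N}$, there are $O(RN^{1/3})$ failures. The step thus uses $m/2+o(N)$ measurements and multiplies $\sum\Psi$ by at most $2^{o(N)}$. At its end, $u$ has been enlarged by at least $2^{m/2}$ beyond $\rho:=2^{b+2}s$.

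\emph{2. Listing.} Apply Lemma~\ref{lem:list} on $[0,\rho]$ with $m$ measurements and $\zeta=s\Delta^{-3-k_1(b+1)}$. Note that $\rho/\zeta=2^{o(N)}$. Multiply $u$ by $2^{(1-\epsilon)m/2}$ at the points of $[0,\rho]$ that are farther than $\zeta$ from the list. By the lemma and \eqref{eq:mink}, this step multiplies $\sum\Psi$ by at most $2^{o(N)}$. Delete the listed points below $s/(2\Delta^2)$, whose $\zeta$-neighborhoods have already been discarded.

\emph{3. Removing high multiples.} Put $Z=\lceil\epsilon m/L\rceil$. For each remaining listed point $a$, go through the integers $k$ with $k_1<k\le Kk_1$. Measure at $t=2\pi\lfloor k/2\rfloor/(ka)$ until the outcome $1$ has occurred $R$ times, and then discard $\{|\omega-ka|\le a/\Delta\}$. This is allowed because, on that set, the outcome $1$ has probability at most $(2/\Delta)^2$. If the total number of outcomes $0$ for this $a$ reaches $Z$, stop, delete $a$ from the list, and discard $\{|\omega-a|\le\zeta\}$.

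This last discard is the exception mentioned above. For $|\omega-a|\le\zeta$, the angle $\omega t/2$ is within $2/k_1$ of $\pi/2$, so the outcome $0$ has probability at most $(2/k_1)^2$. At most $Z+Kk_1R\le2Z$ measurements are made for $a$. The discard therefore occurs with conditional probability at most $2^{2Z}(2/k_1)^{2Z}\le4^{-N}$. A branch has at most $1/\epsilon$ rounds, so the total probability is again $O(4^{-N})$.

Step 3 uses at most $\epsilon m+o(N)$ measurements, and by \eqref{eq:mink} it does not increase $\sum\Psi$. Together, steps 1--3 multiply the weight by at most
\begin{equation}\label{eq:search}
2^{\gamma(3/2+\epsilon)m+o(N)}\le2^{(1-\epsilon)m+o(N)},
\end{equation}
and they leave at least $m$ measurements.

\emph{4. Trials.} For each remaining $a$, try the candidates $c=ka$ in the order $k=k_1,k_1-1,\ldots,1$. Suppose that $n$ measurements remain when the trial of $c$ begins. The trial has stages $i=1,\ldots,b$, with increasing scales
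\[
s_{k,i}=\zeta\Delta^{(k-1)(b+1)+i}\le s\Delta^{-4}.
\]
Stage $i$ repeats checks with center $c$ and scale $s_{k,i}$, chosen for $\sigma=\zeta$ and $f=\omega u\,\ind\{|\omega-c|\ge2^{b+2}s_{k,i}\}$. It ends when $\lfloor n/3b^2\rfloor$ of them have passed. If $R'$ checks fail within one stage, we \emph{reject} $c$ and discard $\{|\omega-c|\le s_{k,i}/\sqrt\Delta\}$. On this set $\bar A\le2/\sqrt\Delta+2^{b+1}/K\le N^{-1/5}$, and $N^{-2R'/5}\le8^{-N}$, so the discard is allowed. If all stages are completed, we \emph{accept} $c$ and leave the rounds.

We verify the hypotheses of Lemma~\ref{lem:check}. First, $c\ge s/(2\Delta^2)\ge C_bs_{k,i}$. Next, $f$ must vanish within $2^{b+2}s_{k,i}$ of $jc$ for $0\le j\le K$. For $j=1$ this holds by definition, and for $j=0$ it holds because $[0,s/\Delta^2]$ has been discarded. If $j\ge2$ and $jk\le k_1$, then $jc$ was rejected earlier, and a radius of at least $s_{jk,1}/\sqrt\Delta\ge\Delta^{3/2}s_{k,b}$ was discarded around it. If $jk>k_1$, then step 3 discarded a radius $a/\Delta\ge s/(2\Delta^3)$ around it.

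Failed checks use at most $b^2R'=o(N)$ measurements in a trial, and any single stage uses $o(N)$. A trial thus uses at most $n/3+o(N)$ measurements. A round has at most $Lk_1$ trials, so the budget is not exhausted.

Let $\Psi$ be the value at the start of a trial, and follow $X=[f]_\zeta^2$ through it. Initially $X\le2^{o(N)}\Psi$ by \eqref{eq:refine}. A pass multiplies $X$ by at most $Cb^44^{-b}$. Failures and changes of stage do not increase it. After $n'$ measurements of the trial, therefore,
\begin{equation}\label{eq:X}
X\le4^{-n'}2^{o(N)}\Psi .
\end{equation}
The trial has at most $2^{N/b}=2^{o(N)}$ end nodes.

\emph{Rejection.} After a rejection in stage $i\ge2$, the function $u$ is supported where $|\omega-c|\ge s_{k,i}/\sqrt\Delta\ge2^{b+2}s_{k,i-1}$. The new value $\Psi'$ is thus at most the value of $X$ at the end of stage $i-1$. After a rejection in stage $1$, we have $\Psi'\le\Psi$. The last stage uses $o(N)$ measurements, so in both cases a rejection after $n'$ measurements has $\Psi'\le4^{-n'}2^{o(N)}\Psi$. Hence a rejected trial multiplies the weight by at most $2^{o(N)}$.

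If no candidate is accepted, the $\zeta$-neighborhood of the whole original list has been discarded. Everywhere else, steps 1 and 2 enlarged $u$ by at least $2^{(1-\epsilon)m/2}$. We divide $u$ by this factor, which cancels the loss \eqref{eq:search}, and begin the next round. Let $S_j$ be the weight of the nodes reached after $j$ complete rounds. We have shown that $S_{j+1}\le2^{o(N)}S_j$. Since $j\le1/\epsilon$, \eqref{eq:S0} gives
\begin{equation}\label{eq:Sj}
\sum_jS_j\le2^{o(N)}.
\end{equation}
By \eqref{eq:search}, the nodes at which trials begin have total weight at most $2^{m+o(N)}$.

\emph{Acceptance.} An accepted trial has used $n/3+o(N)$ measurements. Put $\varrho=2^{b+2}s_{k,b}$ and $J=[c-\varrho,c+\varrho]$, and note that $\varrho/c\to0$. Spend the remaining measurements on the strategy of Theorem~\ref{thm:narrow}, for the prior proportional to $u^2\ind_J$. (If this function vanishes, output $c$.) Since $\omega\ge\varrho$ on $J$, the contribution of $J$ to the risk is at most
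\[
4C_\epsilon\varrho^2\|u\ind_J\|^2\,2^{-(1-\epsilon)2n/3+o(N)}\le2^{-\gamma n+o(N)}\Psi .
\]
On the rest of the support of $u$ we have $|\omega-\hat\omega|\le\omega+2c\le2^{o(N)}\omega$, because $\omega\ge s/\Delta^2$ and $c\le k_1\rho$. By \eqref{eq:X}, this part contributes at most $2^{o(N)}X\le2^{-2n/3+o(N)}\Psi$.

\emph{The risk.} A trial that begins at $D$ has $n=N-|D|$. All accepted trials together thus contribute at most $2^{-\gamma N+m+o(N)}$. A leaf at which we output $0$ for lack of measurements has $|D|\ge N-3m$ and contributes at most $\Psi$. By \eqref{eq:Sj}, these leaves together contribute at most $2^{-\gamma(N-3m)+o(N)}$. Adding the discards gives
\[
r_N\big((0,1)\big)\le2^{-(2/3-5\epsilon)N+o(N)}.
\]
Since $\epsilon$ was arbitrary, the theorem follows. \qed

\end{document}
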